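# Lone Wolves across Information Structures: Bayesian Matching with Many Differentiated Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing Lone Wolf and lattice theorems for Bayesian stable matching hold the firms' information fixed. I show that, with many differentiated firms, stability itself determines most of that information. The market is one-to-one with transfers. Values are bounded and depend on a worker only through one of $k$ types, each firm's values of distinct types are at least $\delta$ apart, and workers' values for any two firms are not additively separable on any pair of types. For every prior and information structure, the types of the $n_\mu$ employed workers in a stable state have entropy $O(n_\mu^{1-\gamma})$ given the firms' common knowledge. If firms observe their own workers' types, all but a bounded number of employed workers have commonly known types.

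Suppose also that unemployed workers pose no lemons problem. Under observability, efficiency, payoff Lone Wolf and a submarket form of the lattice property then hold across information structures, up to a bounded number of agents. This is true even for belief-free stability. Under posterior independence instead, the expected surplus loss and the expected total payoff of lone wolves are sublinear in market size. All constants, including $\gamma>0$, depend only on $k$ and $\delta$. Neither supermodularity nor comonotonicity is assumed.

*Keywords.* Matching, transfers, Bayesian stability, information revelation, Lone Wolf, large markets.

*JEL classification.* C78, D82, D83.

## 1. Introduction

Can a firm that is idle in one stable outcome make a profit in another? In the assignment game it cannot. This is the payoff form of the *Lone Wolf Theorem*. Stable outcomes of that game are also efficient, and their payoffs form a lattice (Shapley and Shubik, 1971; Demange and Gale, 1985).

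When workers have private information, a stable outcome comes with an information structure that supports it. Hu (2026) and Li (2026) therefore compare outcomes within a *stratum*, which fixes the type profile and the information of every firm. Li obtains generic Lone Wolf and lattice theorems within a stratum under additive separability, and under comonotonicity with independent posteriors. But information is endogenous in this theory, and an idle firm may do better in a different stratum. Li closes by asking which information structures support stable outcomes, and how the structural properties vary across them.

This paper addresses both questions for large markets. I assume that values are bounded and depend on a worker only through one of finitely many types, and that each firm's values of distinct types are separated by a fixed gap. I also assume that firms are *differentiated*: no two types have exactly the same relative value for two firms. This is the generic case, and it is the opposite of separability.

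The first result is that a stable state leaves little about the employed unknown. For every prior and information structure, employed workers fall into a number of groups that does not grow with the market, and two workers in one group have the same type with posterior probability close to one. Their joint entropy is therefore sublinear (Theorem 1). With independent, nondegenerate types, a stratum in which nothing is common knowledge can employ only a bounded number of workers (Corollary 1).

The second result is exact. Suppose that each firm observes its own worker's type, as in Liu, Mailath, Postlewaite and Samuelson (2014, henceforth LMPS). Then all but a bounded number of employed workers have commonly known types (Theorem 2). Without differentiation, the theorem says that the remaining private information is confined to boundedly many groups of firms, within each of which values are additively separable on the types that remain possible. So separability, which Li uses to obtain structure within a stratum, is necessary for private information to survive among many employed workers.

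The last two results compare different strata. They add the assumption that types who are more eager to leave unemployment generate at least as much surplus. Under observability, any two stable outcomes satisfy payoff Lone Wolf for all but a bounded number of agents. Their surplus is within a constant of the maximum, and their join and meet are stable once a bounded number of agents is removed (Theorem 3). Under Li's posterior independence, efficiency and payoff Lone Wolf hold in expectation up to a sublinear error (Theorem 4).

The force behind these results is competition between similar firms. A large market contains many firms that are close to one another. Close firms can bid for each other's workers almost for free, and differentiation lets them bid for some types only.

Section 2 sets up the model. Section 3 gives three examples in which Lone Wolf fails across strata for a positive fraction of the market. Section 4 contains the revelation theorems, Section 5 the structural theorems, and Section 6 concludes. Appendix A contains the proofs.

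*Related literature.* The solution concept is due to Liu (2020) and Chen and Hu (2024). They give conditions for efficiency relative to the beliefs that support a stable outcome, whereas my benchmark is the full-information optimum. Hu (2026) studies strata without transfers, and Li (2026) with transfers. Li allows values to depend on workers' identities and obtains exact results for markets of any size, so his theorems are not special cases of mine.

The closest antecedent of Theorems 2 and 3 is LMPS. They prove that belief-free stable outcomes are efficient when values are monotone and supermodular in a one-dimensional type. Their Proposition 6 gives further conditions under which stability coincides with complete-information stability. I impose no order on firms and no supermodularity, at the price of a bounded error. Peralta (2025) studies Lone Wolf in their framework.

Breaking a pool with a nearby contract is the idea of Rothschild and Stiglitz (1976). Here a deviating firm must also give up a worker, whose type may be arbitrarily correlated with that of the new one. Adding up a firm's inequalities over a common-knowledge event is the argument of Aumann (1976); Chen and Hu (2023) show, in the same spirit, that coarsening information preserves stability.

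## 2. The matching market

### 2.1 Market states

There are $n$ workers $i\in I$, $m$ firms $j\in J$, and a set $\Theta$ of $k\ge2$ types. Worker $i$ privately knows his type $t_i\in T_i\subseteq\Theta$. The profile $t\in T:=\prod_iT_i$ is drawn from a full-support common prior $\beta$, which may be correlated.

If firm $j$ employs a worker of type $s$ at wage $p$, the worker gets $a_j(s)+p$ and the firm gets $b_j(s)-p$. Unmatched agents get zero. All values lie in $[-1,1]$, and $S_j:=a_j+b_j$ is the pair's surplus. This is the model of Li (2026) with one restriction, which is also made by LMPS: values depend on a worker only through his type.

An *outcome* $(\mu,p)$ is a one-to-one matching together with a wage for each matched pair. Let $u_i(t)$ be worker $i$'s payoff and $\bar v_j(t)$ firm $j$'s realized profit. For a matched firm $j$, let $p_j$ be the wage it pays, and write
$$
\theta_j(t):=t_{\mu(j)},\qquad U_j(s):=a_j(s)+p_j .
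$$
Let $n_\mu$ be the number of employed workers, $V(\mu,t)$ the total surplus, and $V^*(t):=\max_\mu V(\mu,t)$.

An *information structure* $\Pi$ gives each firm a partition $\Pi_j$ of $T$. Let $K_\Pi(t)$ be the cell containing $t$ in the finest common coarsening of these partitions. It describes what is common knowledge among firms. A *state* is a list $(\mu,p,t,\Pi)$, and firm $j$'s payoff in it is $v_j(t):=\mathbb E[\bar v_j\mid\Pi_j(t)]$.

### 2.2 Bayesian stability

An offer $q$ from firm $j$ to worker $i\ne\mu(j)$ is accepted on the event
$$
D_{ij}(q):=\{t'\in T:\ a_j(t'_i)+q>u_i(t')\}.
$$
It *blocks* at $t$ if $t\in D_{ij}(q)$ and
$$
\mathbb E\bigl[\,b_j(t'_i)-q-\bar v_j(t')\ \big|\ t'\in\Pi_j(t)\cap D_{ij}(q)\bigr]>0 .
$$
Thus the firm revises its view of both workers when the offer is accepted.

**Definition 1.** A state $(\mu,p,t,\Pi)$ is **Bayesian stable** if, at every $t'\in K_\Pi(t)$, all payoffs $u_i(t')$ and $v_j(t')$ are nonnegative and no offer blocks. The **stratum** $S^B(t,\Pi)$ is the set of outcomes for which the state is Bayesian stable.

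This is the definition of Chen and Hu (2024) in the form used by Li (2026). When all cells are singletons it reduces to *complete-information stability*: payoffs are nonnegative and $u_i+v_j\ge S_j(t_i)$ for all $i$ and $j$. Such outcomes exist and maximize surplus (Shapley and Shubik, 1971).

**Definition 2.** A state satisfies **observability** if, for every matched firm $j$, the type $\theta_j$ is constant on each cell of $\Pi_j$ in $K_\Pi(t)$. A structure $\Pi$ satisfies **posterior independence** if workers' types are independent conditional on every cell of every $\Pi_j$.

Under observability I prove the results for a more permissive concept, the fixed-point form of the stability notion of LMPS. For $t\in K\subseteq T$, let $K_j(t)$ be the set of profiles in $K$ at which firm $j$'s worker, if it has one, has the same type as at $t$.

**Definition 3.** An offer $q$ from $j$ to $i\neq\mu(j)$ **surely blocks** at $t\in K$ if $t\in D_{ij}(q)$ and $b_j(t'_i)-q>\bar v_j(t)$ for all $t'\in K_j(t)\cap D_{ij}(q)$. A nonempty set $K$ **sustains** an outcome if, at every $t\in K$, all $u_i(t)$ and $\bar v_j(t)$ are nonnegative and no offer surely blocks. An outcome is **belief-free stable** at $t$ if some $K\ni t$ sustains it.

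Suppose that a Bayesian stable state satisfies observability, and put $K=K_\Pi(t)$. Then $v_j=\bar v_j$ and $\Pi_j(t')\subseteq K_j(t')$ on $K$, so a sure block is a block. Hence $K_\Pi(t)$ sustains the outcome.

### 2.3 Assumptions on values

Fix $\delta\in(0,1]$.

**Assumption 1** (Productivity gap). $|b_j(s)-b_j(s')|\ge\delta$ for every firm $j$ and all types $s\ne s'$.

**Assumption 2** (Differentiation). For all firms $j\ne\ell$, the function $a_j-a_\ell$ is one-to-one on $\Theta$.

**Assumption 3** (No lemons among the unemployed). For every firm $j$, $a_j(s)\ge a_j(s')$ implies $S_j(s)\ge S_j(s')$.

Assumption 1 allows firms to rank types differently. Assumption 2 holds outside finitely many hyperplanes in the space of worker values, and it puts no lower bound on the differences between firms. Additive separability is the case in which every $a_j-a_\ell$ is constant.

Assumption 3 is used only for the comparisons across strata. It holds if $a_j$ and $b_j$ are strictly increasing along some order of the types, which may vary with $j$. It does not rule out adverse selection in job-to-job offers.

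Throughout, $C$, $\kappa$ and $\gamma$ are positive constants that depend only on $k$ and $\delta$. They do not depend on the numbers of agents, the prior or the information structure.

## 3. Failure of Lone Wolf across strata

The following examples show what the assumptions have to exclude. Each satisfies Assumption 1 with $\delta=1/6$. Each specifies an outcome and a common-knowledge event $K$. Outside $K$, firms have complete information.

**Example 1** (Separable firms). The prior is uniform on $\{L,H\}^n$. There are $n$ firms of class $A$ and $n$ of class $B$. Listing values at $(L,H)$,
$$
a_A=a_B=(0,\tfrac16),\qquad b_A=(\tfrac12,\tfrac23),\qquad b_B=(0,1).
$$
Every worker is employed by an $A$ firm at wage $\tfrac12$. Consider two information structures.

- (a) $K=T$ and all firms are uninformed. Posterior independence holds.
- (b) $K=\{(L,\dots,L),(H,\dots,H)\}$. The $A$ firms know the profile, and the $B$ firms know only $K$. Observability holds.

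Assumption 3 holds and Assumption 2 fails.

**Example 2** (Lemons). The prior is uniform on $\{L,H\}^n$, and firms $j=1,\dots,n$ have $a_j=(0,-j/2n)$ and $b_j=(-1,1)$. Firms are uninformed, $K=T$, and nobody is matched. Assumption 2 and both informational conditions hold. Assumption 3 fails.

**Example 3** (An aggregate shock). Workers and firms are both numbered $1,\dots,n$, and $T=\{-1,0,1\}^n$. Values are
$$
a_j(s)=1-\frac{j(1-s)}{2n},\qquad b_j(s)=s .
$$
The event $K$ consists of $2n$ profiles, indexed by $z\in\{1,\dots,n\}$ and $\xi\in\{-1,1\}$, in which $t_i=0$ for $i<z$ and $t_i=\xi$ for $i\ge z$. Each has prior probability $1/4n$. Every firm knows only $K$, and firm $j$ employs worker $j$ at wage $0$. Assumptions 2 and 3 hold. For $n\geq 2$, both informational conditions fail.

**Proposition 1.** *In each example, the outcome described is Bayesian stable at every profile in $K$. Under complete information, every stable outcome assigns each $H$ worker to a $B$ firm in Example 1, employs each $H$ worker in Example 2, and employs no worker of type $-1$ in Example 3.*

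In Example 1(a) each $A$ firm earns $\tfrac1{12}$, although on average at least half of them are idle under complete information. In Example 1(b) all of them earn $\tfrac16$ at $(H,\dots,H)$, where all would be idle. In Example 2 everybody is unmatched, although each $H$ worker and his employer would share at least $\tfrac12$. In Example 3 a worker $j$ of type $-1$ earns $1-j/n$, although he would be unemployed, and the expected total of these payoffs is of order $n$.

## 4. What stable outcomes reveal

### 4.1 Arbitrary information structures

In Example 1(a) the types of the employed are entirely unknown. In Example 3 none of them is known either, but they are all determined by the single pair $(z,\xi)$. The first theorem says that only uncertainty of this aggregate kind can survive differentiation.

**Theorem 1** (Revelation). *Suppose Assumptions 1 and 2 hold. Let $(\mu,p,t,\Pi)$ be Bayesian stable, and let $P:=\beta(\cdot\mid K_\Pi(t))$.*

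*(i) For every $\varepsilon\in(0,1]$, the employed workers can be partitioned into at most $C\varepsilon^{-\kappa}$ groups such that any two workers in one group have different types with $P$-probability at most $\varepsilon$.*

*(ii) The Shannon entropy under $P$ of the profile of employed workers' types is at most $Cn_\mu^{1-\gamma}$.*

A power of $1/\varepsilon$ is unavoidable. In Example 3, $P(t_i\ne t_{i'})=|i-i'|/n$, so at least $1/2\varepsilon$ groups are needed when $n\ge1/\varepsilon$.

The proof measures the distance between two firms by the probability that their workers' types differ. For two similar firms, the no-blocking inequalities force a certain antisymmetric form, an expected signed area, to be at least proportional to this distance, up to a small error. Hilbert's inequality shows that this cannot happen along a long sequence of firms that lie in one ball and are well separated. Hence each ball is covered by boundedly many balls of half the radius, and iterating gives (i).

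Theorem 1 restricts the information structures that can support a stable outcome.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, types are independent under $\beta$, and each worker has each type with probability at most $\lambda<1$. Every $(\mu,p)\in S^B(t,\Pi)$ satisfies*
$$
\log\frac1{\beta(K_\Pi(t))}\ \ge\ n_\mu\log\frac1\lambda-Cn_\mu^{1-\gamma}.
$$
*In particular, if $K_\Pi(t)=T$, then $n_\mu\le\bar n:=(C/\log(1/\lambda))^{1/\gamma}$. If moreover $\min a_j+\min b_j>0$ for every firm and $\min\{n,m\}>\bar n$, the stratum is empty.*

The amount of public information must therefore grow in proportion to employment. A single uninformed firm is enough to make $K_\Pi(t)=T$.

### 4.2 Observability within matched pairs

When firms observe their own workers, aggregate uncertainty disappears too. Put
$$
C_0:=\bigl((k+1)(1+4/\delta)\bigr)^k .
$$
Given a set $K$ that sustains an outcome, let $\Theta_j:=\{\theta_j(t):t\in K\}$ for each matched firm $j$. Call its worker *unrevealed* if $|\Theta_j|\ge2$.

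**Theorem 2** (Exact revelation). *Suppose Assumption 1 holds and $K$ sustains $(\mu,p)$. The employers of unrevealed workers can be partitioned into at most $C_0$ groups such that, for any two firms $j,\ell$ in one group,*
$$
\Theta_j=\Theta_\ell\qquad\text{and}\qquad U_j=U_\ell\ \text{ on this set.}
$$
*If Assumption 2 also holds, at most $C_0$ employed workers are unrevealed. In particular, under Assumptions 1 and 2, in every Bayesian stable state with observability all but $C_0$ of the employed workers have commonly known types.*

The displayed condition makes $a_j-a_\ell$ constant on the types that remain possible, which is additive separability. Example 1(b) shows that one such group can be arbitrarily large.

The proof uses two offers. Take two similar firms whose workers have the same possible types, and let $w$ be the worst type that is not indifferent between the two jobs. Say that $w$ prefers the job at $\ell$. If firm $j$ has a worker of type $w$, then $\ell$ must have a strictly better one, or it could recruit $j$'s worker at a discount. Firm $j$ observes its worker and can draw this inference. It then knows that $\ell$'s worker is better by at least $\delta$, and because the firms are similar, attracting him costs less than $\delta$.

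## 5. The structural properties across strata

### 5.1 Observability

For two outcomes with payoffs $(u,v)$ and $(\hat u,\hat v)$ at $t$, the *join vector* gives each worker the larger and each firm the smaller of the two payoffs. The *meet vector* does the reverse. In this subsection a firm's payoff is its realized profit.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Consider two outcomes that are belief-free stable at $t$. In particular, they may come from Bayesian stable states with observability under any two information structures.*

*(i) Each outcome is complete-information stable in the market obtained by removing at most $C_0$ of its matched pairs. Its surplus is at least $V^*(t)-2C_0$.*

*(ii) At most $4C_0$ agents are unmatched in one outcome and earn a positive payoff in the other.*

*(iii) For each of the join and meet vectors, one can remove at most $12C_0$ agents so that the vector, restricted to the remaining agents, is the payoff vector of a complete-information stable outcome of the remaining market.*

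The theorem holds at every type profile, and part (ii) covers workers as well as firms. Part (iii) is weaker than the lattice property within a stratum, because it asserts stability in a submarket.

Some exceptions are necessary. Take Example 1(b) with $n=1$ and lower $a_B(H)$ to $\tfrac1{12}$. All three assumptions now hold. The outcome remains stable, since any accepted offer from $B$ exceeds $\tfrac12$ and attracts $L$ alone or both types. At $H$, firm $A$ still earns $\tfrac16$ and would be idle under complete information.

### 5.2 Posterior independence

Without observability, a firm may attach small probability to the true profile, so I compare outcomes in expectation. A *stable rule* for $\Pi$ selects an outcome $(\mu_t,p_t)\in S^B(t,\Pi)$ for every $t$, and selects the same outcome throughout each common-knowledge cell. Any selection of complete-information stable outcomes is an example.

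**Theorem 4.** *Suppose Assumptions 1–3 hold, and let $N:=n+m$. Consider stable rules for two information structures, both of which satisfy posterior independence.*

*(i) For each rule, $\mathbb E[V^*(t)-V(\mu_t,t)]\le CN^{1-\gamma}$.*

*(ii) The agents who are unmatched under one rule have an expected total payoff of at most $CN^{1-\gamma}$ under the other.*

Firms may have different information, and types need not be independent given common knowledge. The link to Theorem 1 is simple. Almost every employed worker has a counterpart who very probably has the same type. A firm that regards these two types as independent must be nearly sure of both.

By Section 3, Theorems 3(ii) and 4(ii) fail if Assumption 2 or Assumption 3 is dropped (Examples 1 and 2). Their conclusions also fail for Bayesian stable states that satisfy neither informational condition (Example 3).

## 6. Concluding remarks

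Under the assumptions of this paper, a large market has little freedom in what it knows about its employed workers. The three examples isolate the ways in which private information can still matter on a large scale: blocks of separable firms, lemons among the unemployed, and aggregate uncertainty that employers do not observe. Once these are excluded, the choice of stratum affects efficiency and Lone Wolf only through a vanishing share of the market. Some questions remain.

*Rates.* The constants are large, and the exponent $\gamma$ given by the proof is very small. The entropy in Example 3 is $\log 2n$. I do not know whether it can grow like a positive power of $n$.

*Frictions.* The proofs use offers whose gains may be tiny, as the solution concept allows. With a fixed cost of changing jobs, the size of the differences between firms would matter.

*Richer types.* The number of types is fixed while the market grows. The results do not cover a continuum of types or values with arbitrary pair-specific terms.

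## Appendix A: Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** Individual rationality is immediate in all three examples. The complete-information claims follow from surplus maximization. Indeed, in Example 1, $S_B(H)>S_A(H)>0$ and each class has $n$ firms. In Example 2, $S_j(H)\ge\tfrac12$, $S_j(L)<0$, and there are $n$ firms. In Example 3, $S_j(-1)=-j/n<0$. It remains to rule out blocks.

*Example 1.* An offer is accepted by all types if $q>\tfrac12$ and by none otherwise. A $B$ firm expects the value $\tfrac12$. An $A$ firm expects the same value as from its own worker. Neither gains.

*Example 2.* An accepted offer has $q>0$ and attracts $L$ alone or both types. The firm's expected value is at most zero.

*Example 3.* All probabilities are conditional on $K$. Let $j<\ell$ and $h:=(\ell-j)/2n$. Worker $j$ of type $s$ accepts $q$ from $\ell$ if and only if $q>h(1-s)$, which requires $q>0$. Since $\mathbb E[t_\ell\mid t_j]=t_j$, the firm's expected gain is $-q<0$.

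Worker $\ell$ of type $s$ accepts $q$ from $j$ if and only if $q>-h(1-s)$. Note that $\mathbb E[(t_\ell-t_j)\mathbf 1\{t_\ell=-1\}]=-h$, and that $t_\ell=0$ implies $t_j=0$. There are three cases.

- If $-2h<q\le-h$, only type $-1$ accepts. This event has probability at most $\tfrac12$, so the gain is at most $-2h-q<0$.
- If $-h<q\le0$, types $-1$ and $0$ accept, and the gain is at most $-h-q<0$.
- If $q>0$, all types accept, and the gain is $-q<0$. ∎

### A.2 Proofs for Section 4

I use two classical results.

- *Ramsey's theorem.* For all $c$ and $M$, every coloring with $c$ colors of the pairs from a sufficiently large finite set has $M$ elements all of whose pairs have one color.
- *Hilbert's inequality* (Hardy, Littlewood and Pólya, 1952). For $x,y\in\mathbb R^M$,
$$
\Bigl|\sum_{r\ne r'}\frac{x_ry_{r'}}{r'-r}\Bigr|\le\pi\,\|x\|_2\|y\|_2 .
$$

Fix the state in Theorem 1. Until the end of its proof, expectations are taken under $P$. For matched firms, define the pseudometric
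$$
d(j,\ell):=P(\theta_j\ne\theta_\ell).
$$

**Lemma A.1** (Public no-blocking). *Let $j\ne\ell$ be matched firms, $c\in\mathbb R$, and $A:=\{s:U_\ell(s)-U_j(s)\ge c\}$. Then*
$$
\mathbb E\bigl[(b_\ell(\theta_j)-b_\ell(\theta_\ell)+c)\,\mathbf 1_A(\theta_j)\bigr]\le0 .
$$

*Proof.* Let $\ell$ offer $p_\ell-c+\epsilon$ to $j$'s worker. For small $\epsilon>0$, he accepts exactly when $\theta_j\in A$. The firm's realized gain is $b_\ell(\theta_j)-b_\ell(\theta_\ell)+c-\epsilon$. Take a cell of $\Pi_\ell$ in $K_\Pi(t)$ that meets the acceptance event. The offer does not block, so the expected gain on their intersection is nonpositive. Sum over these cells, with weights equal to the probabilities of the intersections, and let $\epsilon\downarrow0$. ∎

Individual rationality implies that all wages lie in $[-1,1]$. Given $\eta\in(0,1]$, divide $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. Put two matched firms in the same *class* if their $2k+1$ numbers $(a_j(s),b_j(s))_{s\in\Theta}$ and $p_j$ lie in the same intervals. There are at most $(3/\eta)^{2k+1}$ classes.

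Fix a class $Z$, and let $b$ be the value function of one of its firms. For $j,\ell\in Z$,
$$
|b_j-b|\le\eta\qquad\text{and}\qquad|U_\ell-U_j|\le2\eta. \tag{1}
$$

For an ordering $\sigma=(s_1,\dots,s_k)$ of $\Theta$, write $j\to_\sigma\ell$ if $U_\ell-U_j$ is strictly increasing along $\sigma$. By Assumption 2, each ordered pair of distinct firms has exactly one such ordering. Define
$$
\phi_\sigma(s_r):=\sum_{h=2}^r|b(s_h)-b(s_{h-1})|\in[0,2k],
$$
$$
G_\sigma(j,\ell):=\mathbb E\bigl[(b(\theta_\ell)-b(\theta_j))(\phi_\sigma(\theta_j)+\phi_\sigma(\theta_\ell))\bigr].
$$
The integrand vanishes when $\theta_j=\theta_\ell$, so
$$
|G_\sigma(j,\ell)|\le8k\,d(j,\ell). \tag{2}
$$

**Lemma A.2** (Area dominates distance). *If $j,\ell\in Z$ and $j\to_\sigma\ell$, then*
$$
\delta^2d(j,\ell)\le G_\sigma(j,\ell)+32k\eta .
$$

*Proof.* Let $W:=b(\theta_j)-b(\theta_\ell)$, $\Delta:=U_\ell-U_j$ and $A_r:=\{s_r,\dots,s_k\}$. Lemma A.1 with $c=\Delta(s_r)$, together with (1), gives
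$$
\mathbb E[W\mathbf 1_{A_r}(\theta_j)]\le4\eta\qquad(1\le r\le k). \tag{3}
$$
In particular, $\mathbb E W\le4\eta$. For $r\ge2$, exchange the firms in Lemma A.1 and take $c=-\Delta(s_{r-1})$. This gives $\mathbb E[-W\mathbf 1_{\Theta\setminus A_r}(\theta_\ell)]\le4\eta$. Adding the last two inequalities,
$$
\mathbb E[W\mathbf 1_{A_r}(\theta_\ell)]\le8\eta\qquad(2\le r\le k). \tag{4}
$$

Decompose $b$ into its rises and falls along $\sigma$:
$$
f:=\sum_{r\ge2}(b(s_r)-b(s_{r-1}))^+\mathbf 1_{A_r},\qquad g:=\sum_{r\ge2}(b(s_r)-b(s_{r-1}))^-\mathbf 1_{A_r}.
$$
The coefficients are nonnegative and together sum to at most $2k$. So (3) and (4) give
$$
\mathbb E[W(f(\theta_j)+g(\theta_\ell))]\le16k\eta .
$$
Since $f+g=\phi_\sigma$ and $f-g=b-b(s_1)$,
$$
2f(\theta_j)+2g(\theta_\ell)=W+\phi_\sigma(\theta_j)+\phi_\sigma(\theta_\ell).
$$
Hence $\mathbb EW^2-G_\sigma(j,\ell)\le32k\eta$. By Assumption 1, $\mathbb EW^2\ge\delta^2d(j,\ell)$. ∎

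**Lemma A.3** (Doubling). *There is $\Lambda\ge2$, depending only on $k$ and $\delta$, with the following property. Let $o\in Z$ and $\rho\ge128k\eta/\delta^2$. A set of firms in $Z$ that are within distance $\rho$ of $o$, and more than $\rho/2$ from one another, has at most $\Lambda$ elements.*

*Proof.* Fix an integer $M$ with $\log M>1+48\pi k/\delta^2$. Order the set arbitrarily, and color each pair $j<\ell$ by the $\sigma$ for which $j\to_\sigma\ell$. By Ramsey's theorem with $k!$ colors, there is $\Lambda$ such that a set with more than $\Lambda$ elements contains $j_1,\dots,j_M$ with $j_r\to_\sigma j_{r'}$ for all $r<r'$ and a single $\sigma$. I show that this is impossible. Drop the subscript $\sigma$.

By Lemma A.2, $G(j_r,j_{r'})\ge\delta^2\rho/4$ for $r<r'$. Therefore
$$
Q:=\sum_{r<r'}\frac{G(j_r,j_{r'})}{r'-r}\ \ge\ \frac{\delta^2\rho}4\sum_{h=1}^{M-1}\frac{M-h}h\ \ge\ \frac{\delta^2\rho}4M(\log M-1). \tag{5}
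$$

For an upper bound, put
$$
B_r:=b(\theta_{j_r})-b(\theta_o),\qquad F_r:=\phi(\theta_{j_r})-\phi(\theta_o),\qquad g_r:=G(o,j_r).
$$
Then $g_r=\mathbb E[B_r(F_r+2\phi(\theta_o))]$. Expanding the product that defines $G$,
$$
G(j_r,j_{r'})=g_{r'}-g_r+\mathbb E[B_{r'}F_r-B_rF_{r'}],
$$
and so
$$
Q=\sum_{r\ne r'}\frac{g_{r'}}{r'-r}+\mathbb E\sum_{r\ne r'}\frac{F_rB_{r'}}{r'-r}.
$$
Since $d(o,j_r)\le\rho$, we have $\mathbb EB_r^2\le4\rho$ and $\mathbb EF_r^2\le4k^2\rho$. Also $|g_r|\le8k\rho$ by (2). Apply Hilbert's inequality to the first sum with $x=(1,\dots,1)$. Apply it to the second sum at each type profile, and then use the Cauchy–Schwarz inequality. This gives
$$
Q\le8\pi kM\rho+4\pi kM\rho .
$$
With (5), $\log M\le1+48\pi k/\delta^2$, a contradiction. ∎

**Proof of Theorem 1.** (i) Put $\eta:=\delta^2\varepsilon/(256k)$, so that Lemma A.3 applies whenever $\rho\ge\varepsilon/2$. Fix a class $Z$ and consider balls in $(Z,d)$. In a ball of radius $\rho\geq\varepsilon/2$, take a maximal set of points that are more than $\rho/2$ apart. It has at most $\Lambda$ elements, and by maximality the balls of radius $\rho/2$ around them cover the original ball.

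Let $R$ be the least integer with $2^{-R}\le\varepsilon/2$, so that $2^R<4/\varepsilon$. The class $Z$ is a ball of radius $1$. Halving $R$ times covers it by at most $\Lambda^R\le(4/\varepsilon)^{\log_2\Lambda}$ balls of diameter at most $\varepsilon$. Assign each firm to one ball that contains it. Multiplying by the number of classes proves (i), with $\kappa:=2k+1+\log_2\Lambda$.

(ii) Assume $n_\mu\ge1$. Let $\alpha:=1/(\kappa+1)$, and apply (i) with $\varepsilon=\tfrac12n_\mu^{-\alpha}$. Choose a representative from each group. Each representative's type has entropy at most $\log k$. By Fano's inequality, any other worker's type has entropy at most $h_2(\varepsilon)+\varepsilon\log k$ given that of his representative, where $h_2$ is the binary entropy. The total is at most a constant times $n_\mu^{1-\alpha}\log(2n_\mu)$. Take $\gamma:=\alpha/2$ and enlarge $C$. ∎

**Proof of Corollary 1.** Every profile of the employed workers' types has prior probability at most $\lambda^{n_\mu}$, and hence $P$-probability at most $\lambda^{n_\mu}/\beta(K_\Pi(t))$. The entropy is therefore at least $n_\mu\log(1/\lambda)+\log\beta(K_\Pi(t))$. Theorem 1(ii) gives the inequality, and the bound $\bar n$ follows.

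If $\min a_j+\min b_j>0$, an unmatched firm $j$ blocks with any unmatched worker by offering slightly more than $-\min a_j$. So stability requires $n_\mu=\min\{n,m\}$. ∎

**Proof of Theorem 2.** Give each employer $j$ of an unrevealed worker a label with three parts:

- the set $\Theta_j$;
- the ranking of $\Theta_j$ by $b_j$;
- for each $s\in\Theta$, the interval $[-1+r\delta/2,\,-1+(r+1)\delta/2)$, with $r$ an integer, that contains $a_j(s)$.

The first two parts can be encoded by a map from $\Theta$ to $\{0,\dots,k\}$, so there are at most $C_0$ labels. Group the firms by label.

Let $j\ne\ell$ have the same label. Put $\Theta':=\Theta_j=\Theta_\ell$, and let $\Delta$ be the restriction of $U_\ell-U_j$ to $\Theta'$. The third part of the label gives
$$
\max\Delta-\min\Delta<\delta. \tag{6}
$$
Suppose that $\Delta$ is not identically zero. Let $w$ be the worst type, in the common ranking, among those with $\Delta\ne0$. Exchanging the firms if necessary, assume that $\Delta(w)>0$.

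*Step 1: if $t\in K$ and $\Delta(\theta_j(t))>0$, then $\theta_\ell(t)$ is strictly better than $w$.* Suppose not, and let $\ell$ offer $p_\ell-\epsilon$ to $j$'s worker. For small $\epsilon>0$, the types in $\Theta'$ that accept are those with $\Delta>0$, and they include $\theta_j(t)$. Each is at least as good as $w$, and hence at least as good as $\theta_\ell(t)$. The wage is lower, so the offer surely blocks at $t$.

*Step 2: $\max\Delta<\delta$.* Some $t\in K$ has $\theta_\ell(t)=w$. By Step 1, $\Delta(\theta_j(t))\le0$. Now use (6).

*Step 3: firm $j$ blocks.* Some $t\in K$ has $\theta_j(t)=w$. By Step 1 and Assumption 1,
$$
b_j(\theta_\ell(t'))\ge b_j(w)+\delta\qquad\text{for every }t'\in K_j(t).
$$
Let $j$ offer $p_j+c$ to $\ell$'s worker, where $\max\Delta<c<\delta$. Every type in $\Theta'$ accepts, and the firm gains at least $\delta-c$ at every $t'\in K_j(t)$. This is a sure block, a contradiction.

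Hence $\Delta\equiv0$. Since $|\Theta'|\ge2$, Assumption 2 excludes this, and under it each group is a single firm. The last claim follows because, under observability, $K_\Pi(t)$ sustains the outcome. ∎

### A.3 Proofs for Section 5

**Lemma A.4.** *Suppose Assumption 3 holds, $K$ sustains $(\mu,p)$, and $t\in K$. Let $X$ be the set of unrevealed employed workers. Then*
$$
u_i(t)+\bar v_j(t)\ge S_j(t_i)\qquad\text{for all }i\notin X\text{ and }j\in J .
$$

*Proof.* Equality holds if $\mu(i)=j$. If $i$ is employed elsewhere, his type is constant on $K$. Were the inequality to fail, any $q$ strictly between $u_i(t)-a_j(t_i)$ and $b_j(t_i)-\bar v_j(t)$ would surely block.

Suppose that $i$ is unemployed. Choose $t^*\in K_j(t)$ to maximize $a_j(t^*_i)$, and consider $q=-a_j(t^*_i)+\epsilon$. For small $\epsilon>0$, the profiles $t'\in K_j(t)$ at which he accepts are those that attain the maximum. At each of them, Assumption 3 gives
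$$
b_j(t'_i)-q=S_j(t'_i)-\epsilon\ge S_j(t_i)-\epsilon .
$$
The offer does not surely block at $t^*$, and $K_j(t^*)=K_j(t)$. So $\bar v_j(t)=\bar v_j(t^*)\ge S_j(t_i)-\epsilon$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3.** Let the outcomes have matchings $\mu,\hat\mu$, payoffs $(u,v),(\hat u,\hat v)$ at $t$, and sets $X,\hat X$ of unrevealed employed workers. By Theorem 2, each of these sets has at most $C_0$ elements. Put $Y:=X\cup\hat X$. By Lemma A.4,
$$
u_i+v_j\ge S_j(t_i)\quad\text{and}\quad\hat u_i+\hat v_j\ge S_j(t_i)\qquad(i\notin Y,\ j\in J). \tag{7}
$$

(i) Remove the workers in $X$ and their employers. By Lemma A.4, what remains is complete-information stable. Next, sum the inequality of that lemma over the pairs of an optimal matching whose worker is not in $X$. Each other pair has surplus at most $2$. Payoffs are nonnegative and sum to $V(\mu,t)$, so $V^*(t)\le V(\mu,t)+2|X|$. The same argument applies to $\hat\mu$.

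(ii) Consider the graph of pairs that are matched under exactly one of the two matchings. An agent who is matched under only one of them is an endpoint of a component that is a path.

Take such a path that contains no worker of $Y$. Both matchings match its agents only among themselves. Let $\Sigma$ and $\hat\Sigma$ be its total payoffs in the two outcomes. Let $\hat L$ be the total payoff, in the second outcome, of its agents who are unmatched under $\mu$, and define $L$ symmetrically. Summing (7) over the pairs of each matching gives $\hat\Sigma\ge\Sigma+\hat L$ and $\Sigma\ge\hat\Sigma+L$. So $L=\hat L=0$.

Thus every violation occurs at an endpoint of a path that meets $Y$. There are at most $2|Y|\le4C_0$ such endpoints.

(iii) Let $I^+:=\{i\notin Y:\hat u_i>u_i\}$ and $J^+:=\{j:\hat v_j<v_j\}$. A worker in $I^+$ is matched under $\hat\mu$, and by (7) his partner is in $J^+$. A firm in $J^+$ is matched under $\mu$, and by (7) its partner is in $I^+\cup Y$. Hence
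$$
|I^+|\le|J^+|\le|I^+|+|Y|.
$$

Put $Q:=I^+\cup J^+$, and let $Q'$ consist of the agents outside $Q\cup Y$. Under $\hat\mu$, all of $I^+$ is matched into $J^+$, leaving at most $|Y|$ firms of $J^+$. Under $\mu$, all but at most $|Y|$ firms of $J^+$ are matched into $I^+$, leaving at most $|Y|$ workers of $I^+$. So each matching has at most $2|Y|$ pairs with exactly one member in $Q$.

The join vector agrees with the second outcome on $Q$ and with the first on $Q'$. The meet vector does the reverse. Fix one of the two vectors, and give each agent in $Q\cup Q'$ the partner and wage of the outcome with which it agrees on that agent's part. Remove $Y$, and remove every agent whose assigned partner lies outside that agent's part. This removes at most $2|Y|$ agents from $Q$ and $3|Y|$ from $Q'$, and so at most $6|Y|\le12C_0$ in all.

The remaining assignments form an outcome with the required nonnegative payoffs. By (7), for $i\notin Y$, both $\max\{u_i,\hat u_i\}+\min\{v_j,\hat v_j\}$ and $\min\{u_i,\hat u_i\}+\max\{v_j,\hat v_j\}$ are at least $S_j(t_i)$. The outcome is therefore complete-information stable. ∎

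**Proof of Theorem 4.** Consider the first rule, with structure $\Pi$. For a worker $i$ who is employed at $t$, put
$$
e_{ij}(t):=2\,\beta\bigl(\{t':t'_i\ne t_i\}\mid\Pi_j(t)\bigr).
$$
For an unemployed worker, put $e_{ij}(t):=0$.

*Step 1: $u_i(t)+v_j(t)\ge S_j(t_i)-e_{ij}(t)$ for all $i$, $j$ and $t$.* If $j$ employs $i$, this follows from $|b_j|\le1$. Otherwise, an acceptance event restricts only $i$'s type. By posterior independence, conditioning on it leaves $j$'s expected profit from its current match equal to $v_j(t)$.

If $i$ is employed, consider $q=u_i(t)-a_j(t_i)+\epsilon$. The acceptance event contains every profile with $t'_i=t_i$, so conditioning on it does not lower the probability of that type. The conditional expectation of $b_j$ is thus at least $b_j(t_i)-e_{ij}(t)$. No blocking gives the claim as $\epsilon\downarrow0$.

If $i$ is unemployed, use the offer from the proof of Lemma A.4, with $\Pi_j(t)$ in place of $K_j(t)$. Every accepting profile in the cell gives the firm at least $S_j(t_i)-\epsilon$, so $v_j(t)\ge S_j(t_i)$.

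*Step 2: the errors are small.* Fix a common-knowledge cell, with posterior $P$, and a firm $j$. Let $i\ne i'$ be employed workers. On a cell of $\Pi_j$, let $x$ and $x'$ be the distributions of their types. By posterior independence, the types agree with conditional probability $\sum_sx_sx'_s\le\max_sx_s$. The conditional mean of $e_{ij}$ is
$$
2\Bigl(1-\sum_sx_s^2\Bigr)\le4\bigl(1-\max_sx_s\bigr).
$$
Averaging over cells gives $\mathbb E_P[e_{ij}]\le4P(t_i\ne t_{i'})$.

Apply Theorem 1(i) with $\varepsilon=N^{-\alpha}$, where $\alpha=1/(\kappa+1)$. At most $CN^{1-\alpha}$ workers are alone in their groups, and each of them has $e_{ij}\le2$. Every other employed worker has $\mathbb E_P[e_{ij}]\le4N^{-\alpha}$. Summing over workers and firms and averaging over common-knowledge cells,
$$
\mathbb E\sum_{i,j}e_{ij}(t)\le(2C+4)N^{2-\alpha}. \tag{8}
$$

*Step 3: comparison with another matching.* Fix $t$ and a matching $\nu$. Let $\Sigma(t)$ be the sum of all payoffs under the rule, and $L(\nu,t)$ the part received by agents who are unmatched under $\nu$.

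For each type $s$, permute uniformly at random the workers of type $s$ who are matched under $\nu$. This changes neither $V(\nu,t)$ nor the set of unmatched agents. Sum Step 1 over the permuted matching, and average over permutations. Let $\tau:=N^{1-\alpha/2}$. Types with at most $\tau$ matched workers contribute an error of at most $2k\tau$ in total. A worker of any other type is assigned to a given firm with probability at most $1/\tau$. Hence
$$
V(\nu,t)+L(\nu,t)\le\Sigma(t)+2k\tau+\frac1\tau\sum_{i,j}e_{ij}(t).
$$

The outcome is constant on every cell of every firm, so $\mathbb E\Sigma(t)=\mathbb EV(\mu_t,t)$ by iterated expectations. With (8) and $\gamma=\alpha/2$, every selection $t\mapsto\nu_t$ satisfies
$$
\mathbb EV(\nu_t,t)+\mathbb EL(\nu_t,t)\le\mathbb EV(\mu_t,t)+C'N^{1-\gamma}, \tag{9}
$$
where $C':=2k+2C+4$.

Taking $\nu_t$ optimal proves (i), since $L\ge0$. The same argument applies to the second rule. Now let $\nu_t$ be the matching of the second rule. By (i), its expected surplus is at least $\mathbb EV^*(t)-C'N^{1-\gamma}$, while $V(\mu_t,t)\le V^*(t)$. So (9) gives $\mathbb EL(\nu_t,t)\le2C'N^{1-\gamma}$. Enlarging $C$ proves (ii). ∎

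## References

Aumann, R. J. (1976). Agreeing to disagree. *Annals of Statistics* 4, 1236–1239.

Chen, Y.-C., and G. Hu (2023). A theory of stability in matching with incomplete information. *American Economic Journal: Microeconomics* 15, 288–322.

Chen, Y.-C., and G. Hu (2024). Bayesian stable states. *Games and Economic Behavior* 145, 102–116.

Demange, G., and D. Gale (1985). The strategy structure of two-sided matching markets. *Econometrica* 53, 873–888.

Hardy, G. H., J. E. Littlewood, and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Hu, G. (2026). Paper on the structure of Bayesian stable matchings without transfers, as cited in Li (2026).

Li, X. (2026). Lone wolves and lattices in Bayesian matching with transfers. arXiv:2611.34524.

Liu, Q. (2020). Stability and Bayesian consistency in two-sided markets. *American Economic Review* 110, 2625–2666.

Liu, Q., G. J. Mailath, A. Postlewaite, and L. Samuelson (2014). Stable matching with incomplete information. *Econometrica* 82, 541–587.

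Peralta, E. (2025). Paper on the Lone Wolf property under belief-free stability, as cited in Li (2026).

Rothschild, M., and J. Stiglitz (1976). Equilibrium in competitive insurance markets: An essay on the economics of imperfect information. *Quarterly Journal of Economics* 90, 629–649.

Shapley, L. S., and M. Shubik (1971). The assignment game I: The core. *International Journal of Game Theory* 1, 111–130.
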